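# A zero-temperature analysis of two-player zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each inverse temperature $\beta$, mean-field Langevin descent-ascent has a single stationary point, which is an approximate mixed Nash equilibrium. We ask whether this point settles on one exact equilibrium as $\beta\to\infty$. We prove that it does in every polynomial game, with no uniqueness or nondegeneracy assumption. The distance to the limit is eventually at most $1/\log\log\cdots\log\beta$, where the number of logarithms depends only on the strategy spaces and the degree. This form of the rate is optimal: games that are cubic in one player and linear in the other can require arbitrarily many logarithms. For real-analytic losses the limit may fail to exist, even when both players live on a circle.

## 1 Introduction

Adding noise is a standard way to regularize a continuous zero-sum game. Domingo-Enrich, Jelassi, Mensch, Rotskoff and Bruna (2020) showed that the resulting mean-field dynamics has a unique stationary point $(\mu_x^\beta,\mu_y^\beta)$, with Nikaido-Isoda error $O(\beta^{-1}\log\beta)$. They tested the method on polynomial games on spheres.

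Their bound places the stationary point near the *set* of mixed Nash equilibria (MNE). That set can be large, and the bound allows the stationary point to wander along it forever. Does vanishing noise select an equilibrium, and how cold must the system be before the choice is made?

In a finite game, the limit is the equilibrium of maximal entropy. This principle does not extend to continuous games, where equilibria are often all singular. It can fail even for a player who has an optimal strategy of finite entropy (Example 1).

**Contributions.**

- We prove that $(\mu_x^\beta,\mu_y^\beta)$ converges in every polynomial game, and more generally in every subanalytic game of finite rank. The rate is an iterated logarithm.
- We construct polynomial games that need any prescribed number of logarithms. They also show that the factor $\log\beta$ in the known error bound is necessary.
- We construct analytic games with no limit. Their Fourier coefficients can decay as fast as desired.

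## 2 Related work

**Regularized equilibria.** In finite games these are the logit equilibria of McKelvey and Palfrey (1995). Their convergence in the zero-sum case follows from the usual selection argument for strictly convex penalties (Cominetti and San Martín, 1994; Attouch, 1996), which needs an equilibrium of finite entropy. For continuous games, Lu (2023) proves that an annealed two-timescale flow drives the Nikaido-Isoda error to zero. At fixed temperature, the single-timescale flow is locally stable (Seo et al., 2026) but can oscillate (Mourrat and Pillaud-Vivien, 2026). We know of no general convergence theorem in $\beta$ for interacting players with many singular equilibria.

**Zero-temperature Gibbs measures.** For a single potential, limits are computed by Laplace's method (Hwang, 1980). If the potential is analytic, resolution of singularities gives expansions in $\beta^{-\lambda}(\log\beta)^j$ (Arnold et al., 1988). Polynomial observables then converge with error $O(1/\log\beta)$, and the mean excess energy is $O(1/\beta)$. We show that both rates fail for polynomial games, and that convergence itself fails for analytic games. Non-convergence is known in spin systems (van Enter and Ruszel, 2007) and in entropic optimal transport (Gwozdz, 2026). Our counterexample borrows the idea of widely separated energy scales from van Enter and Ruszel.

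**Tame geometry.** Proving convergence by definability goes back to Bewley and Kohlberg (1976). The method was developed for central paths by Graña Drummond and Peterzil (2002), and for stochastic games by Bolte et al. (2015). It does not apply directly here, since even $\int_0^1e^{\beta x^2}dx$ is not definable in the relevant structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries et al., 1997). We work with a larger class of functions. Our main input is the volume theorem of Comte, Lion and Rolin (2000), and our use of Hausdorff distances in definable families is in the spirit of van den Dries (2005).

## 3 Problem setup

**Notation.** The strategy spaces $\mathcal X,\mathcal Y$ are compact real-analytic submanifolds of Euclidean spaces. Their volume measures $dx,dy$ are normalized to mass one, and $\mathrm{KL}(\mu)$ is the relative entropy with respect to them. The distance $\mathcal W_1$ uses the Euclidean metric. We identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with the unit circle. The $k$-fold iterates of $\log$ and $\exp$ are $\log_k$ and $\exp_k$.

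### 3.1 Entropy-regularized equilibria

For a continuous loss $\ell$, minimized in $x$ and maximized in $y$, set
$$\mathcal L(\mu_x,\mu_y)=\iint\ell\,d\mu_x\,d\mu_y,\qquad \mathrm{NI}(\mu_x,\mu_y)=\max_{\nu}\mathcal L(\mu_x,\nu)-\min_{\nu}\mathcal L(\nu,\mu_y).$$
The MNE are the pairs with $\mathrm{NI}=0$. By Domingo-Enrich et al. (2020, Theorem 4), the system
$$\frac{d\mu_x^\beta}{dx}\propto e^{-\beta\int\ell(x,y)\,d\mu_y^\beta(y)},\qquad \frac{d\mu_y^\beta}{dy}\propto e^{\beta\int\ell(x,y)\,d\mu_x^\beta(x)}\tag{1}$$
has a unique solution. It is the saddle point of $\beta\mathcal L(\mu_x,\mu_y)+\mathrm{KL}(\mu_x)-\mathrm{KL}(\mu_y)$.

The potentials in (1) are equicontinuous, so for every $\epsilon>0$ each measure concentrates on the $\epsilon$-best responses to the other. Hence
$$\mathrm{NI}(\mu_x^\beta,\mu_y^\beta)\to0,\tag{2}$$
and every weak accumulation point is a MNE.

**Example 1.** Let $\ell(x,y)=(1-\cos x)(2+\cos y)$ on $\mathbb T\times\mathbb T$. Every strategy of the second player is optimal. Put $b=2+\int\cos y\,d\mu_y^\beta\in[1,3]$. Then $\mu_y^\beta\propto e^{\kappa\cos y}$, where Laplace's method gives
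$$\kappa=\beta\int(1-\cos x)\,d\mu_x^\beta=\frac1{2b}+o(1).$$
Thus $\mu_y^\beta$ stays away from the uniform measure, which is the optimal strategy of maximal entropy.

### 3.2 Games of finite rank

We write *subanalytic* for globally subanalytic (see Appendix A.1). This class contains all analytic functions on $\mathcal X$ or $\mathcal Y$, and is closed under sums, products and maxima.

**Assumption 1.** The loss is $\ell(x,y)=\varphi(x)^\top A\,\psi(y)$, where $A$ is a matrix and $\varphi:\mathcal X\to\mathbb R^r$, $\psi:\mathcal Y\to\mathbb R^{r'}$ are continuous and subanalytic.

Taking monomials for $\varphi$ and $\psi$ covers all polynomial games of a given degree.

## 4 Convergence analysis

### 4.1 Selection in games of finite rank

**Theorem 1.** *Under Assumption 1 there are a MNE $(\mu_x^\infty,\mu_y^\infty)$ and an integer $k$ such that, for all sufficiently large $\beta$,*
$$\mathcal W_1(\mu_x^\beta,\mu_x^\infty)+\mathcal W_1(\mu_y^\beta,\mu_y^\infty)\le\frac1{\log_k\beta}.$$
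*The integer $k$ depends on $\mathcal X,\mathcal Y,\varphi,\psi$, but not on $A$.*

The proof is in Appendix A. Each potential in (1) depends on $\beta$, and a change of order $1/\beta$ in it can move a fixed amount of mass. Expansions for a fixed potential therefore do not suffice. We show instead that, throughout a subanalytic family of Gibbs measures, the energy concentrates around a bounded number of levels. The profiles around those levels form a precompact family, and this compactness survives the optimizations that define the game.

The same proof applies to the regularized risks of mean-field neural networks (Mei et al., 2018).

**Corollary 1.** *Let $\varphi$ be as in Assumption 1, and let $R:\mathbb R^r\to\mathbb R$ be convex, differentiable and definable in $\mathbb R_{\mathrm{an},\exp}$. The minimizer of $R(\int\varphi\,d\mu)+\beta^{-1}\mathrm{KL}(\mu)$ converges in $\mathcal W_1$ at rate $O(1/\log_k\beta)$ for some $k$.*

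This includes two-layer ReLU networks with parameters on a sphere, on any finite data set, with the square or logistic loss.

### 4.2 Iterated logarithms are necessary

**Theorem 2.** *Let $k\ge1$ and $U(s)=\frac14(1-\cos s)\sin^2s$. On $\mathbb T^{k+1}\times\mathbb T^k$, consider the polynomial game*
$$\ell(x,y)=U(x_0)+\sum_{j=1}^k\big(\cos x_{j-1}+U(x_j)\big)\cos y_j.$$
*There is $c>0$ such that, for all sufficiently large $\beta$,*
$$\mathcal W_1(\mu_x^\beta,\mu_x^\infty)\ge\frac{c}{(\log_k\beta)^{1/4}},\qquad \mathrm{NI}(\mu_x^\beta,\mu_y^\beta)\ge\frac{c\log\beta}{\beta}.$$

The proof is in Appendix B. The potential $U$ has one flat well and one narrow well. Noise favors the flat well, while the opponent forces both to be used. The force that restores the balance is logarithmic in the inverse temperature, and it acts as the inverse temperature of the next coordinate.

A small Nikaido-Isoda error therefore says little about whether the strategies have settled. In this game the error is below $\epsilon$ once $\beta$ is of order $\epsilon^{-1}\log(1/\epsilon)$. Coming within $\epsilon$ of the limit requires a tower of $k$ exponentials.

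### 4.3 Failure of selection in analytic games

**Theorem 3.** *For every $w:\mathbb Z^2\to(0,\infty)$ there is a continuous loss on $\mathbb T\times\mathbb T$, with Fourier coefficients $|\hat\ell(i,j)|\le w(i,j)$, such that every measure*
$$(1-a)\delta_0+a\delta_\pi,\qquad a\in[0,1],$$
*is an accumulation point of $\mu_y^\beta$ as $\beta\to\infty$.*

The proof is in Appendix C. Taking $w(i,j)=e^{-i^2-j^2}$ gives an entire loss. Finitely many nonzero Fourier coefficients guarantee convergence by Theorem 1, but no positive decay bound does.

## 5 Conclusions and future work

Vanishing noise selects an equilibrium in every polynomial game, at a rate that can be any iterated logarithm, and it need not select one in analytic games. These results concern the stationary points of Langevin descent-ascent and do not assert convergence of the flow in time. Our proof gives neither a formula for the selected equilibrium nor an explicit $k$. It would be interesting to know whether $k$ can be bounded in terms of the dimensions alone.

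## A Proof of Theorem 1

### A.1 Preliminaries

A set or function is *subanalytic* if it can be described by a first-order formula, with real parameters, using $+,\times,<$ and analytic functions restricted to compact boxes. It is *definable* if the formula may also use the unrestricted exponential. Both classes are closed under composition, suprema and infima. We use four published facts.

**(F1) O-minimality** (van den Dries and Miller, 1994; van den Dries, 1998). The members of a definable family of subsets of $\mathbb R$ are unions of boundedly many points and intervals. The members of a definable family of functions on $\mathbb R$ are piecewise $C^1$ and monotone, with boundedly many pieces. A definable function of several variables is continuous on each cell of some finite cylindrical cell decomposition. Each cell is definably homeomorphic to a Euclidean space.

**(F2) Growth** (van den Dries and Miller, 1994). Every definable $b:\mathbb R\to\mathbb R$ satisfies $b(s)\le\exp_k(s)$ for some $k$ and all large $s$.

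**(F3) Volumes** (Comte et al., 2000). Suppose the members of a subanalytic family of sets have dimension at most $d$ and finite $d$-volume. As a function of the parameter, that volume has the form
$$Q(B_1,\dots,B_m,\log B_1,\dots,\log B_m),\tag{3}$$
where $Q$ is a polynomial and the $B_j$ are positive subanalytic functions.

**(F4) Preparation** (Parusiński, 1994; Lion and Rolin, 1997). For subanalytic $g:\mathbb R^n\times\mathbb R\to\mathbb R$, there is $C$ with the following property. For each $p$, removing at most $C$ points splits $\mathbb R$ into intervals on each of which
$$g(p,t)=c\,|t-\zeta|^\lambda v(t),\qquad |\lambda|\le C,\quad C^{-1}\le v\le C.$$
Here $c,\zeta,\lambda$ do not depend on $t$, and $\zeta$ lies outside the interval.

### A.2 Almost definable functions

**Definition 1.** A real function $f$ on a definable set $P$ is *almost definable* if there are a definable function $N$ and a definable, totally bounded pseudometric $d$ on $P$ such that
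$$|(f-N)(p)-(f-N)(p')|\le d(p,p')\quad\text{for all }p,p'\in P.$$

In particular, $f-N$ is bounded. The class contains the definable functions. It is closed under sums, negation and precomposition with definable maps. The next lemma shows that it is also closed under suprema.

**Lemma 1.** *Let $f(p,q)$ be almost definable on $S$, and put $g(p)=\sup\{f(p,q):(p,q)\in S\}$. The set where $g$ is finite is definable, and $g$ is almost definable on it.*

*Proof.* Take $N,d$ as in Definition 1, and write $f=N+\Gamma$ with $|\Gamma|\le M$. The definable function $N^*(p)=\sup_qN(p,q)$ is finite exactly where $g$ is. For such $p$, let
$$\gamma(p,q)=N^*(p)-N(p,q)\ge0,\qquad S_p=\{(p,q)\in S:\gamma(p,q)\le2M+1\}.$$
Since $\inf_q\gamma(p,q)=0$, points outside $S_p$ do not affect the supremum. Thus
$$g(p)-N^*(p)=\sup_{S_p}(\Gamma-\gamma).$$

On $\bigcup_pS_p$, the pseudometric $d'(s,s')=d(s,s')+|\gamma(s)-\gamma(s')|$ is definable and totally bounded, and $\Gamma-\gamma$ is 1-Lipschitz for it. Let $d^*(p,p')$ be the $d'$-Hausdorff distance between $S_p$ and $S_{p'}$. It is definable, and $g-N^*$ is 1-Lipschitz for it.

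Finally, fix a finite $\epsilon$-net for $d'$, and label each $p$ by the set of net points within $\epsilon$ of $S_p$. There are finitely many labels, and equal labels imply $d^*\le2\epsilon$. So $d^*$ is totally bounded. ∎

### A.3 Partition functions

We first show that a volume cannot grow exponentially over a long interval.

**Lemma 2.** *Let $F(p,t)$ have the form (3). There is $C$ such that, for every $p$, every bounded open interval $I$ contains an open interval $J$ with*
$$|J|\ge|I|/C,\qquad \sup_J|F(p,\cdot)|\le C\inf_J|F(p,\cdot)|.$$

*Proof.* Suppose first that $F$ is subanalytic. Take the longest of the pieces into which (F4) divides $I$, and let $J$ be its middle third. On $J$, the quantity $|t-\zeta|$ varies by a factor of at most 2. This proves the claim in that case.

In general, apply this case successively to $B_1,\dots,B_m$. We obtain $I'\subset I$, with $|I'|\ge|I|/C_1$, on which each $B_j$ varies by a factor of at most $C_1$. Fix $t_0\in I'$ and put $v_j=\log B_j(p,t_0)$. On $I'$,
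$$\log B_j(p,t)=v_j+\log\frac{B_j(p,t)}{B_j(p,t_0)}.$$
The last logarithm is evaluated only on $[1/C_1,C_1]$, where it is subanalytic. Regard $t_0$ and $v$ as additional free parameters. Then $F(p,\cdot)$ agrees on $I'$ with a member of one fixed subanalytic family, and the first case applies again. ∎

**Lemma 3.** *Let $E:\mathbb R^n\times\mathcal X\to\mathbb R$ be subanalytic and continuous in $x$, and let $Z(p)=\int e^{-E(p,x)}dx$. Then $\log Z$ is almost definable.*

*Proof.* Set
$$F(p,t)=\operatorname{vol}\{x:E(p,x)\le t\},\qquad h(p,t)=e^{-t}F(p,t),\qquad H(p)=\sup_th(p,t).$$
These functions are definable by (F3). Fubini's theorem gives $Z(p)=\int_{\mathbb R} h(p,t)\,dt$. Since $F$ is nondecreasing in $t$, we have $Z(p)\ge\int_t^\infty e^{-s}F(p,t)\,ds=h(p,t)$. Hence $0<H\le Z$.

*Step 1: finitely many energy levels.* Call $t$ regular for $p$ if, on a neighborhood of $t$, either $h(p,\cdot)=0$, or it is positive and $C^1$ and one of the following holds throughout:
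$$\partial_t\log h\ge\tfrac12,\qquad \partial_t\log h\le-\tfrac12,\qquad |\partial_t\log h|<\tfrac12.$$
By (F1), the sets $T_p$ of nonregular points form a definable family of finite sets, of cardinality at most some $m$. They are nonempty, since $h$ vanishes for very negative $t$ and is positive for large $t$. On each component of $\mathbb R\setminus T_p$, a single alternative holds.

In the first two displayed cases, $h$ grows exponentially toward one endpoint. That endpoint is finite because $h\le H$, so $h\le He^{-\operatorname{dist}(t,T_p)/2}$ on the component. In the third case $\partial_t\log F>1/2$, and Lemma 2 bounds the length of the component by $2C\log C$. Consequently there is $C_2$, independent of $p$, such that
$$h(p,t)\le C_2H(p)\,e^{-\operatorname{dist}(t,T_p)/2}.\tag{4}$$

*Step 2: compactness of the profiles.* List $T_p$ as $t_1(p)\le\dots\le t_m(p)$, repeating the last point if necessary. Assign each real number to its nearest $t_i(p)$, breaking ties by the least index. Define
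$$G_i(p,s)=4e^{|s|/2}\,\frac{h(p,t_i(p)+s)}{H(p)}$$
if $t_i(p)+s$ is assigned to $i$, and $G_i(p,s)=0$ otherwise. These functions are definable, and $0\le G_i\le4C_2$ by (4). With the probability measure $d\sigma=\frac14e^{-|s|/2}ds$,
$$1\le\frac{Z(p)}{H(p)}=\sum_{i=1}^m\int G_i(p,s)\,d\sigma(s).\tag{5}$$

Consider the Ky Fan pseudometrics
$$d_i(p,p')=\inf\big\{\epsilon>0:\ \sigma\{s:|G_i(p,s)-G_i(p',s)|>\epsilon\}\le\epsilon\big\}.$$
The measured set is a union of boundedly many points and intervals, and the distribution function of $\sigma$ is definable. Hence $d_i$ is definable.

By (F1), the functions $G_i(p,\cdot)$ have uniformly bounded variation. By Helly's theorem, every sequence of them has a pointwise convergent subsequence. Hence $d_i$ is totally bounded.

The $i$-th integral in (5) is $(1+4C_2)$-Lipschitz for $d_i$, and $\log$ is 1-Lipschitz on $[1,\infty)$. Definition 1 therefore holds with $N=\log H$ and $d=(1+4C_2)\sum_id_i$. ∎

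### A.4 Convergence and rate

Theorem 1 and Corollary 1 both follow from the next result.

**Theorem 4.** *Let $\varphi$ be as in Assumption 1. Let $\Phi(a,\beta,p)$ be almost definable on $\mathbb R^n\times(0,\infty)\times\mathbb R^r$, and convex and differentiable in $p$. Let $\mu^{a,\beta}$ minimize*
$$\mathrm{KL}(\mu)+\Phi\Big(a,\beta,\int\varphi\,d\mu\Big).$$
*There is $k$ such that, for every $a$, the measures $\mu^{a,\beta}$ converge in $\mathcal W_1$ with error $o(1/\log_k\beta)$.*

*Proof.* After rescaling, assume $\mathcal X\subset(1/3,2/3)^D$. We use the test functions
$$u_z(x)=\prod_{i=1}^D(z_i-x_i)_+,\qquad z\in[0,1]^D.$$
They take values in $[0,1]$ and are $\sqrt D$-Lipschitz in $z$. We suppress $a$ until Step 3. All claims of definability hold jointly in $a$.

*Step 1: observables are difference quotients of an almost definable function.* For $\tau\in[0,1]$, let
$$\mathcal V(\beta,\tau,z)=\min_\mu\Big\{\mathrm{KL}(\mu)+\tau\int u_z\,d\mu+\Phi\Big(\beta,\int\varphi\,d\mu\Big)\Big\}.$$
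The minimizer exists and is unique, by compactness, lower semicontinuity and strict convexity. Put
$$\Lambda(\theta,\tau,z)=\log\int e^{-\theta\cdot\varphi-\tau u_z}dx,\qquad \Phi^*(\beta,\theta)=\sup_p\{\theta\cdot p-\Phi(\beta,p)\}.$$

By Fenchel's inequality and the Gibbs variational principle, the objective at any $\mu$ is at least $-\Lambda-\Phi^*$ at any $\theta$. Equality holds when
$$\theta=\nabla_p\Phi\Big(\beta,\int\varphi\,d\mu\Big),\qquad \frac{d\mu}{dx}\propto e^{-\theta\cdot\varphi-\tau u_z}.\tag{6}$$
The minimizer also minimizes the objective obtained by linearizing $\Phi$ at it, so it satisfies (6). Thus (6) characterizes the minimizer, and
$$\mathcal V(\beta,\tau,z)=\sup_\theta\{-\Lambda(\theta,\tau,z)-\Phi^*(\beta,\theta)\}.\tag{7}$$
By Lemma 3 and two applications of Lemma 1, $\mathcal V$ is almost definable. So is
$$f(\beta,\tau,z)=\mathcal V(\beta,\tau,z)-\mathcal V(\beta,0,z).$$

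Let $m(\beta,z)=\int u_z\,d\mu^\beta$. Insert $\mu^\beta$ in the definition of $\mathcal V$, and insert its associated $\theta$ in (7). With Hoeffding's lemma, this gives
$$\tau m(\beta,z)\ \ge\ f(\beta,\tau,z)\ \ge\ -\log\int e^{-\tau u_z}d\mu^\beta\ \ge\ \tau m(\beta,z)-\tau^2/8.\tag{8}$$

*Step 2: a definable modulus of convergence.* Take $N,d$ for $f$ as in Definition 1. Since $f$ is bounded, so is $N$. Therefore $\tilde d(s,s')=d(s,s')+|N(s)-N(s')|$ is a definable, totally bounded pseudometric for which $f$ is 1-Lipschitz. Set
$$\omega(\beta,\tau,z)=\sup_{\beta',\beta''\ge\beta}\tilde d\big((\beta',\tau,z),(\beta'',\tau,z)\big).$$

Fix $\tau,z$, and cover the curve $\beta\mapsto(\beta,\tau,z)$ by finitely many $\tilde d$-balls of radius $\epsilon$. Their preimages are definable subsets of $(0,\infty)$, so one of them contains a half-line by (F1). Hence $\omega(\beta,\tau,z)\to0$ as $\beta\to\infty$.

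Now define
$$\Omega(\beta)=\sup_{z}\ \inf_{0<\tau\le1,\ z'}\Big\{\tau+2\sqrt D\,|z-z'|+\frac{\omega(\beta,\tau,z')}{\tau}\Big\},$$
where $z,z'$ range over $[0,1]^D$. The infimum is $2\sqrt D$-Lipschitz in $z$ and tends to zero pointwise, so it tends to zero uniformly. Thus $\Omega$ is definable, nonincreasing, and tends to zero. By (8),
$$\sup_z|m(\beta',z)-m(\beta'',z)|\le\Omega(\beta)\qquad\text{for }\beta',\beta''\ge\beta.\tag{9}$$

*Step 3: the rate.* For $s\ge1$, the function
$$b(a,s)=1+\inf\{\beta>0:\Omega(a,\beta)\le1/s\}$$
is finite and definable. By cell decomposition, the space of parameters $a$ splits into finitely many cells with the following property. Over each cell, $b$ is continuous on $\{s>s_0(a)\}$, for some continuous definable $s_0\ge1$.

Identify such a cell with a Euclidean space, and put
$$\bar b(s)=\sup\{b(a,s):|a|\le s,\ s_0(a)+1\le s\},$$
with $\sup\emptyset=0$. This function is definable, and it is finite by compactness. Applying (F2) on each cell gives a single $k$ such that, for every $a$, we have $b(a,s)\le\exp_k(s)$ for large $s$. Taking $s=\log_k\beta$ yields
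$$\Omega(a,\beta)\le1/\log_k\beta\quad\text{for large }\beta.\tag{10}$$

*Step 4: from test functions to $\mathcal W_1$.* Up to an additive constant, a 1-Lipschitz function on $\mathcal X$ extends to a $C$-Lipschitz function $\chi$ supported in $[1/4,3/4]^D$, where $C=C(D)$. Its mollification $\chi_\delta$ at scale $\delta\le1/8$ satisfies
$$\|\chi-\chi_\delta\|_\infty\le C\delta,\qquad \|\partial_1^2\cdots\partial_D^2\chi_\delta\|_\infty\le C\delta^{1-2D}.$$
Integration by parts gives
$$\chi_\delta(x)=\int_{[0,1]^D}u_z(x)\,\partial_1^2\cdots\partial_D^2\chi_\delta(z)\,dz.$$
So (9) implies $\mathcal W_1(\mu^{\beta'},\mu^{\beta''})\le C(\delta+\delta^{1-2D}\Omega(\beta))$ for $\beta',\beta''\ge\beta$.

Choose $\delta=(\log_k\beta)^{-1/(2D)}$ and use (10). The family is Cauchy, and its distance to the limit is
$$O\big((\log_k\beta)^{-1/(2D)}\big)=o(1/\log_{k+1}\beta).\qquad∎$$

**Proof of Theorem 1.** Take
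$$\Phi(A,\beta,p)=\log\int e^{\beta p^\top A\psi(y)}dy.$$
It is smooth and convex in $p$, and almost definable by Lemma 3. At $p=\int\varphi\,d\mu_x^\beta$, its gradient is $\beta A\int\psi\,d\mu_y^\beta$. By (1), the measure $\mu_x^\beta$ therefore satisfies (6) with $\tau=0$, and Theorem 4 applies to it. Exchanging the players and changing the sign of $\ell$ handles $\mu_y^\beta$. The limit is a MNE by (2). ∎

Corollary 1 is the case $\Phi=\beta R(p)$.

## B Proof of Theorem 2

Let $\pi_{s,t}$ be the probability measure on $\mathbb T$ with density proportional to $e^{-sU(x)-t\cos x}$.

**Lemma 4.** *If $s\to\infty$ and $|\int\cos x\,d\pi_{s,t}|\le3/4$, then $t=\frac18\log s+O(1)$.*

*Proof.* The zeros of $U$ are $0$ and $\pi$. Near them, $U(x)\sim x^4/8$ and $U(x)\sim(x-\pi)^2/2$ respectively.

Suppose first that $|t|=O(\log s)$. Outside the $s^{-1/5}$-neighborhoods of the zeros we have $sU\ge cs^{1/5}$, so that region is negligible. Within each neighborhood, $t\cos x$ is constant up to $o(1)$. The unnormalized masses of the two wells are therefore
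$$(c_0+o(1))\,s^{-1/4}e^{-t}\qquad\text{and}\qquad(c_1+o(1))\,s^{-1/2}e^{t},\tag{11}$$
with $c_0,c_1>0$. For fixed $a$ and $t=\frac18\log s+a$, it follows that
$$\int\cos x\,d\pi_{s,t}\to\frac{c_0e^{-a}-c_1e^a}{c_0e^{-a}+c_1e^a}.$$
This limit exceeds $3/4$ for very negative $a$ and is below $-3/4$ for large $a$. Since $\int\cos x\,d\pi_{s,t}$ is decreasing in $t$ on all of $\mathbb R$, the lemma follows. ∎

Put $\theta_0=\beta$, $\theta_{k+1}=0$, and $\theta_j=\beta\int\cos y_j\,d\mu_y^\beta$ for $1\le j\le k$. Then
$$\beta\int\ell(x,y)\,d\mu_y^\beta(y)=\sum_{j=0}^k\big(\theta_jU(x_j)+\theta_{j+1}\cos x_j\big),\tag{12}$$
so $\mu_x^\beta=\bigotimes_{j=0}^k\pi_{\theta_j,\theta_{j+1}}$.

For every $\mu$,
$$\max_\nu\mathcal L(\mu,\nu)=\int U(x_0)\,d\mu+\sum_{j=1}^k\Big|\int\big(\cos x_{j-1}+U(x_j)\big)d\mu\Big|.$$
This is nonnegative and vanishes for the uniform measure on $\{0,\pi\}^{k+1}$, so the game has value zero. By (2), each term tends to zero along $\mu_x^\beta$. Since $0\le U\le1/2$, for large $\beta$ we get
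$$\Big|\int\cos x\,d\pi_{\theta_{j-1},\theta_j}\Big|\le\frac34,\qquad1\le j\le k.$$
Lemma 4 and induction now give
$$\theta_j=\tfrac18\log_j\beta+O(1),\qquad 1\le j\le k.$$

The last marginal of $\mu_x^\beta$ is $\pi_{\theta_k,0}$. By (11), it converges to $\delta_0$ and has density at most $C\theta_k^{1/4}$. At least half of its mass therefore lies at distance at least $c\theta_k^{-1/4}$ from $0$. This proves the first bound.

For the second, let the first player replace $x_0$ by $\pi$ and keep the other coordinates. By (12), this lowers the loss by at least
$$\frac{\theta_1}{\beta}\Big(1+\int\cos x_0\,d\mu_x^\beta\Big)\ge\frac{\theta_1}{4\beta}.$$
This is a lower bound on the Nikaido-Isoda error, and $\theta_1\sim\frac18\log\beta$. ∎

## C Proof of Theorem 3

### C.1 Games that impose moment constraints

Let $\psi=(\psi_1,\dots,\psi_n)$ be real trigonometric polynomials vanishing at $0$ and $\pi$. Call $\psi$ *admissible* if:

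- the functions $1,\psi_1,\dots,\psi_n$ are linearly independent;
- some probability density $\rho_\psi\propto e^{t\cdot\psi}$ satisfies $\int\psi\rho_\psi\,dy=0$.

The empty tuple is admissible, with density $1$.

**Lemma 5.** *If $\psi$ is admissible and $\ell=\sum_{i=1}^nc_i\cos(ix)\psi_i(y)$ with all $c_i\ne0$, then $\mu_y^\beta\to\rho_\psi\,dy$.*

*Proof.* Write $V_\nu=\int\ell(\cdot,y)\,d\nu(y)$. The measure $\mu_y^\beta$ minimizes
$$\mathrm{KL}(\nu)+\log\int e^{-\beta V_\nu}dx.$$
Since $\int V_\nu\,dx=0$, the second term is nonnegative by Jensen's inequality. It vanishes at $\rho_\psi$. Hence $\mathrm{KL}(\mu_y^\beta)\le\mathrm{KL}(\rho_\psi)$, and every accumulation point $\nu$ satisfies the same bound.

The game has value zero, because the strategies $dx$ and $\delta_0$ each guarantee it. By (2), $\nu$ is optimal, so $V_\nu\ge0$. As $V_\nu$ has mean zero, it vanishes, and thus $\int\psi\,d\nu=0$. Since $\log\rho_\psi$ is affine in $\psi$, we obtain the Pythagorean identity of Csiszár (1975),
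$$\mathrm{KL}(\nu)=\mathrm{KL}(\nu\,\|\,\rho_\psi)+\mathrm{KL}(\rho_\psi).$$
It follows that $\nu=\rho_\psi\,dy$. ∎

**Lemma 6.** *Let $\psi$ be admissible, let $m$ be a probability measure on $\{0,\pi\}$, and let $\epsilon>0$. There is an admissible extension $\psi'=(\psi,\psi_{n+1})$ with $\mathcal W_1(\rho_{\psi'},m)<\epsilon$.*

*Proof.* Let $v_h$ be the density of the convolution of $m$ with the uniform law on $[-h,h]$. The matrix $\Sigma=\int\psi\psi^\top\rho_\psi\,dy$ is invertible. For $0<\eta<1$, put
$$\rho=(1-\eta)v_h+\eta\rho_\psi(1-q\cdot\psi),\qquad q=\frac{1-\eta}{\eta}\,\Sigma^{-1}\!\int\psi v_h\,dy.$$
Then $\int\rho\,dy=1$ and $\int\psi\rho\,dy=0$. Since $\psi$ vanishes on $\{0,\pi\}$, we have $q\to0$ as $h\to0$. Choose first $\eta$ and then $h$ small. Then $\rho$ is bounded above and below by positive constants, and $\mathcal W_1(\rho,m)<\epsilon/2$.

Let $\chi=\log\rho-\int\rho\log\rho\,dy$. This function has a jump, so $1,\psi,\chi$ are linearly independent in $L^2$. The function
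$$\Psi(t,s)=\log\int e^{t\cdot\psi+s\chi}dy$$
is thus strictly convex. Its gradient vanishes at $(t,s)=(0,1)$, where the associated density is $\rho$.

Let $\chi_j$ be the $j$-th Fejér mean of $\chi$, multiplied by $1-\cos^{2j}y$. These are uniformly bounded trigonometric polynomials. They vanish at $0$ and $\pi$, and converge to $\chi$ almost everywhere. The corresponding convex functions $\Psi_j$ converge to $\Psi$ locally uniformly. For large $j$ they therefore have minimizers, which tend to $(0,1)$.

The densities at these minimizers integrate $\psi$ and $\chi_j$ to zero, and they converge to $\rho$ in $L^1$. Linear independence persists because the Gram matrices converge. Take $\psi_{n+1}=\chi_j$ with $j$ large. ∎

### C.2 Construction of the loss

Let $(a_n)$ be dense in $[0,1]$, and put $m_n=(1-a_n)\delta_0+a_n\delta_\pi$. Start with $\ell_0=0$, $\epsilon_0=1$ and the empty tuple. At stage $n\ge1$, make the following choices in order.

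1. By Lemma 6, choose $\psi_n$ so that the density $\rho_n$ of the extended tuple satisfies $\mathcal W_1(\rho_n,m_n)<1/n$.
2. Choose $c_n>0$ so small that $c_n\cos(nx)\psi_n(y)$ has Fourier coefficients bounded by $w$, and uniform norm at most $2^{-n}\min_{j<n}\epsilon_j$. Add this term to $\ell_{n-1}$ to obtain $\ell_n$.
3. By Lemma 5, choose $\beta_n\ge n$ with $\mathcal W_1(\mu_y^{\beta_n}(\ell_n),\rho_n)<1/n$.
4. Choose $\epsilon_n>0$ so that changing $\ell_n$ by at most $\epsilon_n$ in uniform norm moves $\mu_y^{\beta_n}$ by less than $1/n$ in $\mathcal W_1$.

The last choice is possible because, at fixed $\beta$, the solution of (1) depends continuously on the loss. Indeed, along a uniformly convergent sequence of losses, every weak accumulation point solves the limiting system, whose solution is unique.

The losses $\ell_n$ converge uniformly to a continuous $\ell$, with $\|\ell-\ell_n\|_\infty\le\epsilon_n$. Different stages use different frequencies in $x$, so $|\hat\ell|\le w$. For this loss,
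$$\mathcal W_1(\mu_y^{\beta_n},m_n)<3/n\quad\text{for every }n.$$
Every tail of $(a_n)$ is dense in $[0,1]$, which proves the theorem. ∎
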